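\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[4]

\begin{document}

\title{Downlink Noise as Randomized Smoothing: Non-Smooth Convex Federated Learning in $\Ot(d^{3/10}\eps^{-4/5})$ Accurate Over-the-Air Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning (OTA-FL) with a noisy downlink, each user computes a gradient at its own noisy copy of the model, and the uplink adds up the results. The server thus measures the gradient of a Gaussian smoothing of the loss. We determine how many such rounds are needed for a convex Lipschitz loss, assuming one gradient per user per round and a polynomially small aggregation error. With a suitable noise level, our algorithm reaches relative accuracy $\eps$ in dimension $d$ in $\Ot(d^{3/10}\eps^{-4/5})$ rounds. For $d^{-7/8}\ll\eps\ll d^{-1/4}$, this is polynomially faster than the $O(d^{1/4}\eps^{-1})$ rate of accelerated randomized smoothing, and than any algorithm for the same protocol without noise. We prove a matching lower bound, up to logarithmic factors, for deterministic servers with adaptive noise levels and worst-case aggregation errors. In the same error model, we also determine the dimension-free complexity of minimizing the smoothed loss, for randomized servers as well. The algorithm rests on a new stability inequality for the Hessian of a Gaussian convolution and on a multi-scale momentum along whose path this Hessian changes slowly.
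\end{abstract}

\section{Introduction}
\label{sec:intro}
Federated learning (FL)~\cite{mcmahan} trains a model through repeated exchanges between a parameter server (PS) and many users. In OTA-FL~\cite{amiri20}, an exchange consists of one analog broadcast and one superposed uplink transmission. Its duration does not grow with the number of users, so the training time is governed by the number of rounds.

Downlink noise is usually analyzed as an impairment. References~\cite{amiri22,wei} bound its effect on smooth losses. Mao and Yener~\cite{mao} consider a system assisted by a reconfigurable intelligent surface (RIS), with noise on both links and imperfect channel state information (CSI). There, every user starts from a different noisy copy of the global model, and this adds error terms to the convergence bound. Such bounds describe particular algorithms. They leave open how fast a PS can learn if it makes the best use of the channel.

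Independent downlink noise followed by over-the-air summation is a physical implementation of \emph{randomized smoothing}. Consider a convex $1$-Lipschitz loss on $\Rb^d$ with a minimizer in the unit ball. If all users evaluate their gradients at the same point, accuracy $\eps$ requires $\Omega(\min\{\eps^{-2},d\})$ rounds~\cite{ny}. Duchi, Bartlett and Wainwright~\cite{dbw} apply Nesterov's acceleration to the smoothed loss and need only $O(d^{1/4}/\eps)$ averaged gradients. Scaman \emph{et al.}~\cite{scaman} carry this rate over to networks and leave its optimality open. Later parallel methods use $\Ot(d^{1/3}\eps^{-2/3})$ batches of queries~\cite{bjlls,resque,jst}. However, they process the gradients of a batch individually, whereas an over-the-air uplink reveals only one sum. To our knowledge, $d^{1/4}/\eps$ has remained the best smoothing rate with one summed gradient per round.

In this paper, we improve this rate to $\Ot(d^{3/10}\eps^{-4/5})$, provided that the aggregation error is polynomially small. For $d^{-7/8}\le\eps\le d^{-1/4}$, we show that both exponents are optimal among deterministic algorithms that tolerate such errors. These results follow from a dimension-free characterization of the gradient complexity of Gaussian-smoothed convex functions, which also covers randomized algorithms. In particular, Nesterov's method is polynomially suboptimal on this class.

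We use the communication model of~\cite{mao}, but a different learning setup: the global loss is convex and possibly non-smooth, and users take one gradient per round. The number of rounds therefore also measures sequential gradient computation. Primal-dual methods need only $O(1/\eps)$ exchanges, but they take order $\eps^{-2}$ sequential local steps~\cite{scaman}.

Our design builds on several earlier ideas. Gains from a decaying Hessian spectrum are studied in~\cite{liu}, and online learning of a Hessian inside an accelerated proximal method appears in~\cite{jiang}. For matrix games, \cite{kos} uses queries that either make progress or improve a matrix model, together with a multi-point outer loop that limits the drift of this matrix. We follow that strategy. Stability of the smoothed Hessian over distances below the noise level is proved in~\cite{jst}. Our iterates move much farther. The new ingredients are a stability inequality that holds at any distance, an accelerated method whose path is short in the corresponding sense, and the hard instance for the converse.

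\section{System Model}
\label{sec:model}
\subsection{Federated Learning Model}
There are $m$ users with local losses $F_i:\Rb^d\to\Rb$ and weights $\alpha_i\ge0$ that sum to one. The local losses need not be similar. The global loss and its smoothing at level $\sigma$ are
\begin{equation}
F(\w)=\sum_{i=1}^m\alpha_iF_i(\w),\qquad F_\sigma(\w)=\E F(\w+\sigma Z),
\end{equation}
where $Z\sim\mathcal N(0,I_d)$. We consider both objectives. The second is the expected loss of a model delivered through a downlink with noise level $\sigma$.

\subsection{RIS-Assisted Communication Model}
As in~\cite{mao}, all nodes have one antenna. In a given round, user $i$ has effective downlink and uplink coefficients $h_i^d$ and $h_i^u$, each the sum of a direct path and an RIS path. It knows estimates $\hh_i^d$ and $\hh_i^u$. The received signals are
\begin{equation}
\mathbf y_i^d=h_i^d\mathbf x^d+\mathbf z_i^d,\qquad
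\mathbf y^u=\sum_{i=1}^m h_i^u\mathbf x_i+\mathbf z^u .
\end{equation}
The noises are independent and circular Gaussian, with variances $\sigma_{c,d}^2$ and $\sigma_{c,u}^2$ per real dimension. The coefficients may change from round to round, and the RIS phases affect our results only through them.

\section{Joint Communication and Learning Design}
\label{sec:design}
\subsection{Downlink and Uplink Transmission}
The PS sends $\mathbf x^d=\beta^d\w$. User $i$ forms $\mathrm{Re}(\mathbf y_i^d/(\beta^d\hh_i^d))$, whose noise level $\sigma_i=\sigma_{c,d}/(\beta^d|\hh_i^d|)$ it knows. Given a common level $\sigma\ge\max_i\sigma_i$, it adds Gaussian noise of variance $\sigma^2-\sigma_i^2$. The result is $\rho_i^d\w+\sigma Z_i$, where $\rho_i^d=\mathrm{Re}(h_i^d/\hh_i^d)$ and the $Z_i$ are independent standard Gaussian vectors.

The user transmits its gradient at this point, scaled by $\beta^u\alpha_i/\hh_i^u$. With $\rho_i^u=\mathrm{Re}(h_i^u/\hh_i^u)$, the PS obtains
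\begin{equation}
\gh(\w)=\sum_{i=1}^m\alpha_i\rho_i^u\nabla F_i(\rho_i^d\w+\sigma Z_i)+\frac{\mathrm{Re}(\mathbf z^u)}{\beta^u}.
\end{equation}
If $F_i$ is $G$-Lipschitz, its smoothing has a $(G/\sigma)$-Lipschitz gradient. McDiarmid's inequality and Gaussian concentration then give, with probability at least $1-2e^{-u^2/2}$,
\begin{multline}
\label{eq:agg}
\frac{\|\gh(\w)-\nabla F_\sigma(\w)\|}{G}\le
\underbrace{(1+u)\|\alpha\|_2}_{\text{sampling}}
+\underbrace{\frac{\sigma_{c,u}(\sqrt d+u)}{G\beta^u}}_{\text{uplink noise}}\\
+\underbrace{\max_i|\rho_i^u-1|+\frac{\|\w\|}{\sigma}\max_i|\rho_i^d-1|}_{\text{channel estimation}} .
\end{multline}

It remains to choose the broadcast vectors. Let $\eps$ be the target accuracy and $R\ge\sigma$ a bound on the norm of a good model. Set
\begin{equation}
\kappa=2+R/\sigma+GR/\eps,\quad \zeta=\kappa^{-c_1},\quad\delta=\kappa^{-c_0},
\end{equation}
where $c_1$ is a large universal constant and $c_0$ is a much larger one. In the rest of this section we rescale so that $G=\sigma=1$, and write $f=F_1$. Each evaluation of $\gh$ costs one round. All other computation takes place at the PS.

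\begin{algorithm}[t]
\caption{OTA-FL with Multi-Scale Momentum}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\Delta_0=\max\{R^{2/3},\eps\}$. Run $\lceil64R^2/\Delta_0^2\rceil$ steps of the projected subgradient method on $\{\|x\|\le R\}$, and let $x$ be the average iterate. If $\Delta_0=\eps$, return $x$.
\FOR{$\Delta=\Delta_0,\Delta_0/2,\ldots$, ending with the first $\Delta\le\eps/2$}
\STATE Set $\lambda,\Lambda,T,J$ by~\eqref{eq:par}.
\FOR{$210J^2$ epochs}
\STATE Set $x_0=x$ and $M=(\lambda+\Lambda)I$.
\STATE For $t=1,\ldots,T$, form $y_t$ by~\eqref{eq:y} and find $x_t$ satisfying~\eqref{eq:prox} as in Sec.~\ref{subsec:pre}.
\STATE Set $x=x_T$.
\ENDFOR
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Momentum Design}
Stage $\Delta$ of Algorithm~\ref{alg:main} minimizes $\phi(x)=f(x)+\frac\lambda2\|x\|^2$, with
\begin{equation}
\label{eq:par}
\lambda=\Delta/R^2,\quad\Lambda=\big(\lambda(1+\Delta)^2\big)^{1/5},\quad T=2^{J-1},
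\end{equation}
where $T$ is the least power of two with $T\ge\sqrt{\Lambda/\lambda}$. The PS keeps $J$ momentum buffers and clears buffer $j$ every $2^j$ steps. Specifically, let $\pi_j(t)=2^j\lfloor(t-1)/2^j\rfloor$ and $S_0=0$. Step $t$ forms
\begin{equation}
\label{eq:y}
y_t=x_{t-1}-\frac1{J\Lambda}\sum_{j=0}^{J-1}\big(S_{t-1}-S_{\pi_j(t)}\big),
\end{equation}
and finds $x_t$ such that
\begin{equation}
\label{eq:prox}
\|\nabla\psi_t(x_t)\|\le\zeta,\qquad\psi_t(x)=\phi(x)+\tfrac\Lambda2\|x-y_t\|^2 .
\end{equation}
It then sets $g_t=\Lambda(y_t-x_t)$ and $S_t=S_{t-1}+g_t$.

\subsection{Preconditioner Design}
\label{subsec:pre}
Let $H(x)=\nabla^2f(x)$, $Q(x)=H(x)+(\lambda+\Lambda)I$ and $Q=Q(x_{t-1})$. For $t\ge2$, the PS tries $\lceil\log_2(1/\delta)\rceil$ approximate Newton steps
\begin{equation}
\label{eq:newton}
z_{k+1}\approx z_k-Q^{-1}\nabla\psi_t(z_k),\qquad z_0=x_{t-1}.
\end{equation}
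It abandons the attempt if some $\|z_k\|>30JR$. It accepts the last point if the measured gradient of $\psi_t$ has norm at most $\zeta/2$. If the attempt fails, or if $t=1$, it runs gradient descent on $\psi_t$ from $y_t$, with step size $1/4$, until the same test is passed.

The linear systems in~\eqref{eq:newton} are solved with a preconditioner $M$ that is kept throughout the epoch. Start with the zero solution, so that the residual $r$ is the right-hand side. Compute $s=M^{-1}r$ and the following estimate of $Qs$:
\begin{equation*}
u=\frac{\|s\|}{\sqrt\delta}\Big[\gh\Big(x_{t-1}+\frac{\sqrt\delta\,s}{\|s\|}\Big)-\gh(x_{t-1})\Big]+(\lambda+\Lambda)s .
\end{equation*}
Put $a=s^TMs$, $b=s^Tu$ and $c=u^TM^{-1}u$, and apply the first rule that fits:
\begin{enumerate}
\item If $b\le3c/4$, add $uu^T/(6c)$ to $M$ and restart the solve.
\item If $b\le3a/4$, add $ss^T/(6a)$ to $M^{-1}$ and restart the solve.
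\item Otherwise, add $s$ to the solution and replace $r$ by $r-u$.
\end{enumerate}
This is repeated until $r=0$ or rule 3 has been applied $\lceil\log_2(1/\delta)\rceil$ times in a row. We call an application of rule 1 or 2 an \emph{update}.

\section{Convergence Analysis}
\label{sec:conv}
Our analysis uses three assumptions.
\begin{assum}[Lipschitz Convex Loss]\label{a1}
Each $F_i$ is $G$-Lipschitz, and $F$ is convex.
\end{assum}
\begin{assum}[Bounded Near-Minimizer]\label{a2}
Some $\w_*$ with $\|\w_*\|\le R$ satisfies $F_\sigma(\w_*)\le\inf F_\sigma+\eps/2$.
\end{assum}
\begin{assum}[Accurate Aggregation]\label{a3}
In every round, $\|\gh(\w)-\nabla F_\sigma(\w)\|\le\delta G$. The error is otherwise arbitrary.
\end{assum}

Define
\begin{multline}
\label{eq:Tstar}
\mathcal T=\min\bigg\{\Big(\frac{GR}\eps\Big)^2,\\
\Big(\frac R\sigma\Big)^{4/5}\Big[\Big(\frac{G\sigma}\eps\Big)^{1/5}+\Big(\frac{G\sigma}\eps\Big)^{2/5}\Big]\bigg\}.
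\end{multline}

\begin{theorem}[Convergence Rate]\label{thm:upper}
Let $0<\sigma\le R$ and $0<\eps\le GR$. Under Assumptions~\ref{a1}--\ref{a3} with $\delta=\kappa^{-c_0}$, Algorithm~\ref{alg:main} returns $\w$ with $F_\sigma(\w)\le\inf F_\sigma+\eps$ after $\Ot(\mathcal T)$ rounds. Every broadcast vector has norm $O(R\log\kappa)$. Here $\Ot$ hides a fixed power of $\log\kappa$ and no dependence on $d$.
\end{theorem}

\begin{proof}[Proof Highlights]
The Hessian of $f$ has Frobenius norm at most one. At most $\Lambda^{-2}$ of its eigenvalues exceed $\Lambda$, so a preconditioner can learn them in $\Ot(\Lambda^{-2})$ rounds. The difficulty is that the Hessian changes. Lemma~\ref{lem:hess} bounds its change through
\begin{equation}
D(x,x')=\ip{\nabla f(x')-\nabla f(x)}{x'-x}.
\end{equation}
Lemma~\ref{lem:mom} shows that the momentum~\eqref{eq:y} accelerates, and that $D(x_t,x_{t+k})$ grows on average only linearly in the lag $k$. Consequently, an epoch has $\Ot((1+\Delta)/\Lambda^2)$ updates in total (Lemma~\ref{lem:upd}). The choice~\eqref{eq:par} balances this number with $T$. Appendix~\ref{app:upper} gives the full proof.
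\end{proof}

For comparison, Nesterov's method uses only the smoothness constant $G/\sigma$ and takes $O((R/\sigma)(G\sigma/\eps)^{1/2})$ rounds. Theorem~\ref{thm:upper} yields the following rate for the original loss.

\begin{corollary}\label{cor:F}
Suppose that $F$ has a minimizer of norm at most $R$, that $\eps\le GR$, and that $\sigma=\eps/(4G\sqrt d)$. Let Assumptions~\ref{a1} and~\ref{a3} hold with $\delta\le(\eps/(2dGR))^{C}$, for a universal constant $C$. Then the PS finds $\w$ with $F(\w)\le\min F+\eps$ in
\begin{equation*}
\Ot\Big(\min\big\{(GR/\eps)^2,\ d^{3/10}(GR/\eps)^{4/5}\big\}\Big)\ \text{rounds}.
\end{equation*}
\end{corollary}
\begin{proof}
We have $F\le F_\sigma\le F+G\sigma\sqrt d=F+\eps/4$. Apply Theorem~\ref{thm:upper} with accuracy $\eps/2$.
\end{proof}

The requirements on the physical layer can now be read off. With a downlink budget $\|\mathbf x^d\|^2\le P^d$, the noise level of Corollary~\ref{cor:F} is available once the RIS raises $P^d\min_i|\hh_i^d|^2/\sigma_{c,d}^2$ to a constant times $d(GR/\eps)^2\log^2\kappa$. By~\eqref{eq:agg} and a union bound, Assumption~\ref{a3} holds with high probability given polynomially many users of comparable weight, polynomially accurate CSI and polynomial uplink SNR. These polynomials are not optimized, and our method needs more gradients per round than that of~\cite{dbw}.

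\section{Converse Results}
\label{sec:lower}
We now allow any algorithm at the PS. It sees only the vectors $\gh$ and must succeed for all errors permitted by Assumption~\ref{a3}. Below, $\Omt(X)$ means at least $X/L^{C}-1$ for a universal $C$. The integer $L$ is a large constant times $\log(\kappa/\delta)$ in part (a), and times $\log(2dGR/(\eps\delta))$ in part (b).

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0<\delta\le1/2$ and $0<\eps\le GR$.

(a) Fix $0<\sigma\le R$ and any finite bound on the norms of the broadcast vectors and the output, and let $d$ be sufficiently large. Suppose that a randomized algorithm minimizes $F_\sigma$ to within $\eps$ with probability at least $1/2$ whenever Assumptions~\ref{a1}--\ref{a3} hold. Then it needs $\Omt(\mathcal T)$ rounds.

(b) Fix any $d$, and let a deterministic algorithm choose a new noise level $\sigma>0$ in each round. Suppose that it minimizes $F$ to within $\eps$ whenever Assumptions~\ref{a1} and~\ref{a3} hold and $F$ has a minimizer of norm at most $R$. Then it needs
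\begin{equation*}
\Omt\Big(\min\big\{(GR/\eps)^2,\ d^{3/10}(GR/\eps)^{4/5},\ d\big\}\Big)\ \text{rounds}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) shows that Theorem~\ref{thm:upper} is the best dimension-free rate, up to logarithmic factors. Part (b) shows that, for $GR/\eps\le d^{7/8}$, deterministic control of the common noise level improves on Corollary~\ref{cor:F} by at most such factors. Table~\ref{tab:rates} compares the rates.

\begin{table}[t]
\caption{Rounds with one summed gradient per round ($G=R=1$, logarithmic factors omitted).}
\label{tab:rates}
\centering
\begin{tabular}{lccc}
\hline
 & Rate & $\eps=d^{-1/2}$ & $\eps=d^{-3/4}$\\
\hline
No noise~\cite{ny} & $\min\{\eps^{-2},d\}$ & $d$ & $d$\\
Smoothing~\cite{dbw,scaman} & $d^{1/4}\eps^{-1}$ & $d^{3/4}$ & $d$\\
This paper & $d^{3/10}\eps^{-4/5}$ & $d^{7/10}$ & $d^{9/10}$\\
\hline
\end{tabular}
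\end{table}

\section{Conclusion}
We have shown that a noisy downlink with an accurate over-the-air uplink trains a convex Lipschitz model in $\Ot(d^{3/10}\eps^{-4/5})$ single-gradient rounds. The same algorithm improves randomized smoothing in any system that can sum gradients accurately. Under worst-case aggregation errors, we have proved matching lower bounds for deterministic servers when $\eps\ge d^{-7/8}$, and for randomized servers on the smoothed objective in high dimension. We have not shown that randomization is useless in the setting of Theorem~\ref{thm:lower}(b), or that the converse persists when the errors are purely stochastic. These questions and the non-convex case remain open.

\appendices
\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Replacing $F$ by $F(\sigma\,\cdot)/(G\sigma)$, we take $G=\sigma=1$ and $R\ge1$. In every stage $\eps/4<\Delta\le R^{2/3}$. Hence $\lambda\le1$, $\lambda\le\Lambda\le2$, and
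\begin{equation}
\label{eq:balance}
\frac T2\le\sqrt{\frac\Lambda\lambda}=\frac{1+\Delta}{\Lambda^2}=\frac{R^{4/5}(1+\Delta)^{1/5}}{\Delta^{2/5}}\le T .
\end{equation}
The quantities $R$, $T$, $1/\lambda$ and $1/\Delta$ are bounded by fixed powers of $\kappa$. We choose $c_1$ so that $\zeta$ is small compared with the powers that occur, and then $c_0$ so that $\delta$ is small compared with $\zeta$.

\subsection{Stability of the Hessian}
Gaussian integration by parts gives $H(x)=\E[\nabla F(x+Z)Z^T]$, so $\|H(x)\|_F\le1$ by Bessel's inequality. Thus $\Lambda I\preceq Q(x)\preceq4I$. For unit $u,v$, we also have
\begin{equation*}
\nabla^3f(x)[u,v,v]=\E\big[\partial_uF(x+Z)(\ip vZ^2-1)\big],
\end{equation*}
so $H$ is $\sqrt2$-Lipschitz in operator norm.

\begin{lemma}\label{lem:hess}
Let $\ell=C\log(2/\zeta)$ for a large constant $C$. For all $x,x',u,v$ and all $A\succeq0$ with $\|A\|_F\le1$,
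\begin{gather}
|\nabla^3f(x)[u,v,v]|\le\|u\|\big(\ell\,v^TH(x)v+\zeta\|v\|^2\big),\label{eq:h1}\\
\big|\sqrt{a(x')+\zeta}-\sqrt{a(x)+\zeta}\,\big|\le\sqrt{\ell D(x,x')},\label{eq:h2}
\end{gather}
where $a(x)=\ip A{H(x)}$.
\end{lemma}
Inequality~\eqref{eq:h1} is a differential form of the local stability in~\cite[Lemma~1]{jst}. Inequality~\eqref{eq:h2} is the new long-range bound.

\begin{proof}
By replacing $F$ with $F_s$ and letting $s\to0$, we may assume that $F$ is smooth with bounded derivatives. Put $q(z)=\ip A{\nabla^2F(x+z)}\ge0$. Let $p(z)$ be either $z^TAz-\mathrm{tr}A$ or $\ip uz$ with $\|u\|=1$. In both cases $\E e^{p(Z)/4}=O(1)$. With $\chi=(p-\ell)_+$, integration by parts gives
\begin{align*}
\E[\chi q]&=\E\ip{\nabla F(x+Z)}{\chi AZ-A\nabla\chi}\\
&\le\E\big[\mathbf 1_{p>\ell}\,(|p|\,\|AZ\|+\|\nabla p\|)\big]=O(e^{-\ell/8}),
\end{align*}
where the last step is the Cauchy--Schwarz inequality. Since $pq\le\ell q+\chi q$, we obtain
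\begin{equation}
\label{eq:pq}
\E[pq]\le\ell\,a(x)+\zeta .
\end{equation}
For linear $p$, the left side is $\partial_ua(x)$. Taking $A=vv^T/\|v\|^2$ and both signs of $u$ proves~\eqref{eq:h1}.

Now take the quadratic $p$. Two integrations by parts give
\begin{equation*}
\E\big[(AZ)^T\nabla^2F(x+Z)AZ\big]=\ip{A^2}{H(x)}+\E[pq],
\end{equation*}
because the fourth-order term on each side is $\sum A_{ij}A_{kl}\partial_{ijkl}f(x)$. By $A^2\preceq A$ and~\eqref{eq:pq}, this expression is at most $(\ell+1)(a+\zeta)$. On the other hand, $a(x)=\E\ip{\nabla F(x+Z)}{AZ}$, so $\partial_va=\E[v^T\nabla^2F(x+Z)AZ]$. The Cauchy--Schwarz inequality for the form $\nabla^2F\succeq0$ yields
\begin{equation*}
|\partial_va|\le\sqrt{v^THv}\,\sqrt{(\ell+1)(a+\zeta)} .
\end{equation*}
Thus $|\partial_v\sqrt{a+\zeta}|\le\sqrt{\ell\,v^THv}$. Take $v=x'-x$, integrate along the segment, and use $\int_0^1v^TH(x+sv)v\,ds=D(x,x')$.
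\end{proof}

\subsection{The Path of an Epoch}
Let $e_t=\phi(x_t)-\min\phi$ and $\omega=\zeta^2T^2/\Lambda$. We may assume $222J^4\omega\le\Delta/4$.

\begin{lemma}\label{lem:mom}
Suppose that $e_0\le4\Delta$ and that~\eqref{eq:prox} holds at every step. Then, with $V=170J^2\Delta$,
\begin{gather}
e_T\le\Big(1-\frac1{74J^2}\Big)e_0+3J^2\omega,\label{eq:contract}\\
\sum_{t=1}^{T-k}D(x_t,x_{t+k})\le kV\qquad(1\le k<T).\label{eq:lag}
\end{gather}
Moreover, $\|x_t-x_0\|\le12JR$ and $\|y_t-x_t\|\le6JR$.
\end{lemma}
\begin{proof}
By construction, $\|g_t-\nabla\phi(x_t)\|\le\zeta$ and
\begin{equation*}
v_t:=x_t-x_{t-1}=-\frac1{J\Lambda}\sum_j\big(S_t-S_{\pi_j(t)}\big).
\end{equation*}
For a sequence $X$, define the seminorm
\begin{equation*}
[X]=\sup_{t_0<t_1<\cdots}\Big(\sum_i\|X_{t_i}-X_{t_{i-1}}\|^2\Big)^{1/2},
\end{equation*}
and put $W=[S]^2/\Lambda$. Then $\|v_t\|\le[S]/\Lambda$ and $\zeta\sum_t\|v_t\|\le\sqrt{\omega W}$. Since each $\pi_j$ is nondecreasing, $[v]\le2[S]/\Lambda$.

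\emph{Descent.} Let $\mathcal E$ be the sum of $\|\sum_{t\in I}g_t\|^2$ over all dyadic blocks $I\subseteq\{1,\ldots,T\}$. Each interval is a disjoint union of at most $2J$ such blocks. Hence $[S]^2\le2J\mathcal E$, as in the Rademacher--Menshov inequality. For any index $a$,
\begin{equation*}
2\ip{g_t}{S_t-S_a}\ge\|S_t-S_a\|^2-\|S_{t-1}-S_a\|^2 .
\end{equation*}
Telescoping within each block gives, for every $t$,
\begin{equation*}
\sum_{s=1}^T\ip{g_s}{v_s}\le-\frac{\mathcal E}{2J\Lambda}\le-\frac W{4J^2},\qquad
\sum_{s>t}\ip{g_s}{v_s}\le\frac W2 .
\end{equation*}
Convexity gives $e_s-e_{s-1}\le\ip{g_s}{v_s}+\zeta\|v_s\|$. Therefore
\begin{gather}
W\le8J^2(e_0-e_T)+16J^4\omega,\label{eq:W}\\
e_T\le e_t+W/2+\sqrt{\omega W},\label{eq:last}
\end{gather}
where~\eqref{eq:W} uses $\sqrt{\omega W}\le W/(8J^2)+2J^2\omega$. In particular, $W\le33J^2\Delta$. The two distance bounds follow from $T\sqrt{W/\Lambda}\le2\sqrt{W/\lambda}$ and $\|g_t\|/\Lambda\le\sqrt{W/\lambda}$.

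\emph{Contraction.} Let $x^\phi$ minimize $\phi$. Then $\|x_0-x^\phi\|\le\sqrt{2e_0/\lambda}\le T\sqrt{2e_0/\Lambda}$, and
\begin{equation*}
\sum_t\ip{g_t}{x_t-x^\phi}=\ip{S_T}{x_0-x^\phi}+\sum_s\ip{S_T-S_{s-1}}{v_s}.
\end{equation*}
Average~\eqref{eq:last} over $t$ and use $e_t\le\ip{\nabla\phi(x_t)}{x_t-x^\phi}$ to get
\begin{align*}
e_T&\le\sqrt{2We_0}+\sqrt{2\omega e_0}+\tfrac32W+2\sqrt{\omega W}\\
&\le\tfrac12e_0+\tfrac92W+3\omega .
\end{align*}
Substituting~\eqref{eq:W} and solving for $e_T$ gives~\eqref{eq:contract}.

\emph{Lags.} Put $a_t=S_{t+k}-S_t$, $b_t=x_{t+k}-x_t$ and $n=T-k$. Summation by parts gives
\begin{multline*}
\sum_{t=1}^n\ip{g_{t+k}-g_t}{b_t}=\ip{a_n}{b_n}-\ip{a_0}{b_0}\\
-\sum_{t=1}^n\ip{a_{t-1}}{v_{t+k}-v_t}.
\end{multline*}
Each boundary term is at most $kW$ in absolute value. Splitting $t$ into residue classes modulo $k$ gives $\sum\|a_{t-1}\|^2\le k[S]^2$ and $\sum\|v_{t+k}-v_t\|^2\le k[v]^2$. So the last sum is at most $2kW$ in absolute value. Replacing $g$ by $\nabla\phi$ costs at most $2k\sqrt{\omega W}$, and replacing $\nabla\phi$ by $\nabla f$ decreases each term. The total is at most $k(5W+\omega)\le kV$.
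\end{proof}

\subsection{The Number of Updates}
We use a log-determinant potential, in the spirit of~\cite{byrd}. For $M,B\succ0$, the S-divergence~\cite{sra} is
\begin{equation*}
\Phi(M,B)=\log\det\frac{M+B}2-\frac12\log\det(MB).
\end{equation*}
It is nonnegative by concavity of $\log\det$, and $\Phi(M,B)=\Phi(M^{-1},B^{-1})$.

In Sec.~\ref{subsec:pre}, $\|u-Qs\|\le3\sqrt\delta\|s\|$. Hence $u=\widetilde Qs$ for a symmetric $\widetilde Q$ with $\|\widetilde Q-Q\|\le3\sqrt\delta\le\Lambda/100$. Call $B$ \emph{close} to $Q$ if $e^{-1/20}Q\preceq B\preceq e^{1/20}Q$. For such a $B$, every update lowers $\Phi(M,B)$ by at least $1/300$. Indeed, under rule 1,
\begin{equation*}
u^TB^{-1}u\le\tfrac{10}9u^T\widetilde Q^{-1}u=\tfrac{10}9b\le\tfrac56c .
\end{equation*}
Since $(M+B)^{-1}\preceq(M^{-1}+B^{-1})/4$, the matrix determinant lemma bounds the change of $\Phi$ by
\begin{equation*}
\log\big(1+\tfrac{11}{144}\big)-\tfrac12\log\tfrac76<-\tfrac1{300}.
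\end{equation*}
Rule 2 is the same calculation for the inverses. Taking $B=Q$ shows that every linear solve terminates. Gradient descent on $\psi_t$ also terminates, since it multiplies the distance to the minimizer by at most $1-\Lambda/4$ and adds at most $\delta/4$. So each epoch is well defined and satisfies~\eqref{eq:prox}.

\begin{lemma}\label{lem:upd}
An epoch with $e_0\le4\Delta$ has $\Ot(T)$ updates.
\end{lemma}
\begin{proof}
Let $\eta=1/(20J)$. Suppose that $Q(x')-(1+\eta)Q(x)$ is positive definite on a subspace of dimension $k\ge1$, with projector $\Pi$. Use Lemma~\ref{lem:hess} with $A=\Pi/\sqrt k$. Squaring~\eqref{eq:h2} gives
\begin{equation*}
\eta\Lambda\sqrt k\le a(x')-(1+\eta)a(x)\le\eta\zeta+2\ell D(x,x')/\eta .
\end{equation*}
As $\zeta\le\Lambda/2$, we get $\sqrt k\le4\ell D(x,x')/(\eta^2\Lambda)$. As $a(x')\le1$, we also get $\sqrt k\le1/(\eta\Lambda)$. Multiplying the two bounds,
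\begin{equation}
\label{eq:rank}
k\le4\ell D(x,x')/(\eta^3\Lambda^2).
\end{equation}

Arrange the dyadic blocks in a binary tree, and choose independent uniform times $t_I\in I$. Give an edge $(I,I')$ the weight $D(x_{t_I},x_{t_{I'}})$. By~\eqref{eq:lag}, the edges from blocks of length $n$ to their children have expected total weight at most $(4/n^2)\sum_{k<n}kV\le2V$. Fix times for which the total weight of the tree is at most $2JV$. Above the root, attach an extra node at depth $0$, with $Q=B=(\lambda+\Lambda)I$.

We assign to each block $I$ of depth $j\le J$ a matrix $B_I$ with
\begin{equation*}
(1+\eta)^{-j}Q_I\preceq B_I\preceq(1+\eta)^jQ_I,\qquad Q_I=Q(x_{t_I}).
\end{equation*}
Let $B$ be the matrix of the parent. In $Q_I^{-1/2}BQ_I^{-1/2}$, replace by $1$ every eigenvalue outside $[(1+\eta)^{-j},(1+\eta)^j]$, and transform back to obtain $B_I$. On the subspace given by the small eigenvalues, $Q_I$ exceeds $1+\eta$ times the parent's $Q$. On the one given by the large eigenvalues, the roles are reversed. By~\eqref{eq:rank}, the rank of $B_I-B$ is thus at most $8\ell/(\eta^3\Lambda^2)$ times the edge weight. For the extra edge it is at most $(\eta\Lambda)^{-2}$, because $\|H\|_F\le1$. These ranks sum to $\Ot((1+\Delta)/\Lambda^2)$.

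Every $B_I$ has its spectrum in $[\Lambda/2,5]$. A change of rank $k$ between two such matrices alters $\Phi(M,\cdot)$ by at most $\frac32k\log(10/\Lambda)$, for any $M$. Traverse the tree depth first, from left to right, using at each node its matrix as $B$. Initially $\Phi=0$, and each edge is crossed at most twice. At the leaf $\{t-1\}$, the matrix $B$ is close to $Q(x_{t-1})$, so every update in step $t$ lowers $\Phi$ by $1/300$. The claim follows from $\Phi\ge0$ and~\eqref{eq:balance}.
\end{proof}

\subsection{The Number of Rounds}
\begin{lemma}\label{lem:cost}
An epoch with $e_0\le4\Delta$ and $\|x_0\|\le4R$ takes $\Ot(T)$ rounds.
\end{lemma}
\begin{proof}
\emph{Linear solves.} Rule 1 raises $\|M\|$ by at most $\|u\|^2/(6b)\le1$. Rule 2 raises $\|M^{-1}\|$ by at most $\|s\|^2/(6b)\le1/\Lambda$. By Lemma~\ref{lem:upd}, both norms stay below a power of $\kappa$ that does not depend on $c_0$. Rule 3 changes $r^TM^{-1}r$ from $a$ to $a-2b+c\le a/2$. The true residual differs from $r$ by the sum of the errors $u-Qs$. Thus each solve has relative error at most $\kappa^{O(1)}\sqrt\delta$. For large $c_0$, each step~\eqref{eq:newton} therefore has error at most $\zeta/100$ in the norm $\|z\|_Q=\sqrt{z^TQz}$. An update wastes $O(\log\kappa)$ rounds, so all Newton attempts together take $\Ot(T)$ rounds.

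\emph{Good steps.} Let $\gamma=10^{-3}$. Call step $t\ge2$ good if $D(x_{t-1},x_t)\le\gamma\Lambda/\ell^2$. We show that its Newton attempt succeeds. Let $p$ minimize $\psi_t$. Then $\|p-x_t\|\le\zeta/\Lambda$, so $D(z_0,p)\le2\gamma\Lambda/\ell^2$. With $v=p-z_0$, Taylor's formula and~\eqref{eq:h1} give
\begin{equation*}
\|\nabla f(p)-\nabla f(z_0)-H(z_0)v\|\le\ell D(z_0,p)+\zeta\|v\|^2 .
\end{equation*}
Up to the error of the solve, $z_1-p$ is $Q^{-1}$ times the vector on the left. Hence $z_1$ lies in the ellipsoid $\|z-p\|_Q\le3\gamma\sqrt\Lambda/\ell$.

On this ellipsoid $\|z-p\|\le3\gamma/\ell$. By~\eqref{eq:h1}, $Q(z)$ is within a factor $e^{\pm3\gamma}$ of $Q(p)$ there. For a unit vector $u$, inequality~\eqref{eq:h2} with $A=uu^T$, together with $\zeta\le\Lambda$, gives
\begin{equation*}
\big|\|u\|_{Q(p)}-\|u\|_Q\big|\le\sqrt{2\gamma\Lambda}\le\sqrt{2\gamma}\,\|u\|_Q .
\end{equation*}
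So $0.9\,Q\preceq Q(z)\preceq1.1\,Q$ on the ellipsoid. By induction, the iterates stay in it and satisfy
\begin{equation*}
\|z_{k+1}-p\|_Q\le\tfrac1{10}\|z_k-p\|_Q+\zeta/100 .
\end{equation*}
Their norms are below $30JR$ by Lemma~\ref{lem:mom}. The last iterate has $\|z-p\|_Q\le\zeta/50$ and passes the test.

\emph{Other steps.} By~\eqref{eq:lag} with $k=1$, at most $1+V\ell^2/(\gamma\Lambda)$ steps are not good. Gradient descent takes $O(\Lambda^{-1}\log\kappa)$ rounds in each. The total is $\Ot((1+\Delta)/\Lambda^2)=\Ot(T)$.
\end{proof}

We now finish the proof. Write $f_*=\inf f$. After $k$ steps, the standard bound for the subgradient method gives $f(x)\le f(\w_*)+2R/\sqrt k+2\delta R$. Line 1 thus yields $f(x)\le f_*+\Delta_0$. It uses $O(\mathcal T)$ rounds, and this settles the case $\eps\ge R^{2/3}$.

Otherwise, suppose that a stage starts with $\phi(x)\le f_*+4\Delta$, as the first one does. By~\eqref{eq:contract}, all its epochs have $e_0\le4\Delta$, and the final gap is at most $\Delta/2$. Also $\min\phi\le f_*+\eps/2+\Delta/2$. This gives $\frac\lambda2\|x_0\|^2\le\phi(x_0)-f_*\le7\Delta$, so $\|x_0\|\le4R$ in every epoch. The stage ends with
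\begin{equation*}
f(x)\le\phi(x)\le f_*+\eps/2+\Delta .
\end{equation*}
If $\Delta>\eps/2$, this implies the hypothesis of the next stage. If $\Delta\le\eps/2$, it is the claimed accuracy. There are $O(\log\kappa)$ stages, and each takes $\Ot(\mathcal T)$ rounds by Lemma~\ref{lem:cost} and~\eqref{eq:balance}. The bound on the broadcast vectors follows from Lemma~\ref{lem:mom}, the cap on the Newton iterates and the contraction of gradient descent.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
All users hold the same loss. We combine the offsets of~\cite{nem94}, the difference chain of~\cite{nesterov}, and a term that blocks large noise, which plays the role of the wall in~\cite{bjlls}. Take $G=1$. In part (a), rescale so that $\sigma=1$. In part (b), all noise levels are allowed, so we rescale so that $\eps=\sqrt d/20$. There we may assume that $d/L^2$ exceeds a large constant, since the claim is otherwise trivial.

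\subsection{The Hard Instance}
The variable $x$ has blocks $(y_k,z_k)\in\Rb^n\times\Rb^{2L+1}$ for $k=1,\ldots,K$. In part (b), it also has a block $z_0$ of dimension $d_0=\lfloor d/2\rfloor$. Let $(\Gamma y)_i=(y_{i+1}-y_i)/4$ for $i<n$, so that $\|\Gamma\|\le1/2$. Define
\begin{gather*}
r(y,z)=\sqrt{\|\Gamma y\|^2+\|z\|^2},\qquad\nu^2=\tfrac{n-1}8+2L+1,\\
\varphi_k(x)=r(y_k,z_k)+c\,|y_{k,1}-a|-k\theta .
\end{gather*}
Here $\nu^2$ is the mean of $r^2$ at a standard Gaussian point, and $\nu\le2\sqrt{nL}$. Let $\Psi=\max_k\varphi_k$, with $\|z_0\|$ included in the maximum in part (b), and let $F=\Psi/2$.

For $0<c\le1$, $F$ is convex and $1$-Lipschitz. It is symmetric about the point $x_*$ at which all $y_{k,i}=a$ and all $z$ blocks vanish. So $x_*$ minimizes $F$ and every $F_s$. We use two sets of parameters.

\emph{Case I: $\eps\ge2L$.} This includes part (b). Take
\begin{equation*}
c=\frac1{4\sqrt{n\nu}},\qquad ca=8\eps,\qquad\theta=\frac{4\eps}K .
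\end{equation*}
With $\varrho=R/(46\eps L^{1/4})$, let
\begin{equation*}
K=\lfloor\min\{\varrho^2,\eps/(2L)\}\rfloor,\qquad n=\lfloor(\varrho/\sqrt K)^{4/5}\rfloor .
\end{equation*}
We may assume $\varrho\ge1$, since the claims are otherwise trivial. In part (b), reduce $n$ to $\lfloor d/(10K)\rfloor$ if it is larger. Then $\theta\ge8L$ and $\|x_*\|=32\eps n\sqrt{\nu K}\le R$. In part (b), we also have $\sqrt{d_0}>ca+\nu+3L$. Before the reduction,
\begin{equation*}
nK=\Omega\big(\min\{\varrho^2,(\eps/L)^{3/5}\varrho^{4/5}\}\big).
\end{equation*}

\emph{Case II: $\eps<2L$, in part (a).} Take $K=c=1$, $\theta=0$, $a=R/\sqrt n$ and $n=\lfloor(R^2/\eps)^{2/5}/L^{C}\rfloor$ for a large constant $C$. Again we may assume $n\ge1$.

In both cases, it suffices to show that $nK/L$ rounds are necessary. The choice of $L$ ensures $nK2^{-L}\le\delta/10$. Order the $nK$ coordinates $y_{k,i}$ lexicographically, and let $\Pi_j$ project onto the first $j$ of them.

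\begin{lemma}\label{lem:gap}
If $x=\Pi_jx$ with $j<nK$, then $F_1(x)\ge F_1(x_*)+2\eps$ in part (a), and $F(x)\ge F(x_*)+2\eps$ in part (b).
\end{lemma}
\begin{proof}
If $y_{k,n}=0$, then $|y_{k,1}|\le4\sqrt n\|\Gamma y_k\|$. In Case I, this gives for every $s\ge0$
\begin{align}
m_k(s)&:=\sqrt{\|\Gamma y_k\|^2+s^2\nu^2}+c|y_{k,1}-a|-k\theta\notag\\
&\ge ca-k\theta+\min_{u\ge0}\Big(\sqrt{u^2+s^2\nu^2}-u/\sqrt\nu\Big)\notag\\
&\ge ca-k\theta+s\nu-s,\label{eq:mk}
\end{align}
because the minimum equals $s\nu\sqrt{1-1/\nu}$. In part (b), $\Psi(x)\ge m_K(0)\ge4\eps$ and $\Psi(x_*)=0$.

In part (a), the Gaussian Poincar\'e inequality shows that the mean of $r$ is within $1$ of its root mean square. Hence $\E\Psi(x+Z)\ge m_K(1)-1\ge4\eps+\nu-2$. By Gaussian concentration,
\begin{equation*}
\E\Psi(x_*+Z)\le\nu+1+2\sqrt{2\log K}-\theta\le\nu-2 .
\end{equation*}

In Case II, let $\mu=(\Gamma y_1,0)$ and $\xi=(\Gamma Z,Z')$, where $Z,Z'$ are the noises on $y_1,z_1$. Let $\mu_\perp$ be the part of $\mu$ orthogonal to $\xi$. The triangle inequality gives
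\begin{equation*}
\|\xi+\mu\|+\|\xi-\mu\|\ge2\sqrt{\|\xi\|^2+\|\mu_\perp\|^2}.
\end{equation*}
With probability at least $1/4$, we have $2\le\|\xi\|\le2\nu$ and $|\ip\xi\mu|\le\|\mu\|$, and then $\|\mu_\perp\|\ge\|\mu\|/2$. By the symmetry of $\xi$,
\begin{equation*}
\E\|\xi+\mu\|-\E\|\xi\|=\Omega\big(\min\{\|\mu\|^2/\nu,\|\mu\|\}\big).
\end{equation*}
Also $\E|t+Z_1|-\E|Z_1|=\Omega(\min\{t^2,|t|\})$. Either $|y_{1,1}-a|\ge a/2$ or $\|\mu\|\ge a/(8\sqrt n)$. So the gap is $\Omega(\min\{R^2/(n^2\nu),R/n\})$, which exceeds $2\eps$ by the choice of $n$.
\end{proof}

\subsection{One Round Reveals Few Coordinates}
\begin{lemma}\label{lem:chain}
Let $x=\Pi_jx$ with $j<nK$. Let $s=1$ in part (a), and let $s>0$ be arbitrary in part (b). Then $\|(I-\Pi_{j+L})\nabla F_s(x)\|\le\delta/2$.
\end{lemma}
\begin{proof}
The gradient vanishes on the $z$ blocks by symmetry. Let block $k$ contain coordinate $j+1$. Then $y_{k,n}=0$, and all later blocks are zero.

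\emph{Later blocks.} These exist only in Case I. Gaussian concentration shows that, except with probability $(K+1)2^{-L}$, each $\varphi_{k'}(x+sZ)$ is within $2sL$ of $m_{k'}(s)$, and in part (b) the $z_0$ term is at least $s(\sqrt{d_0}-L)$. For $k'>k$, we have $m_{k'}(s)=ca-k'\theta+s\nu$. If $s\le1$, then $\varphi_{k'}<\varphi_k$ by~\eqref{eq:mk} and $\theta\ge8L$. If $s>1$, then $\varphi_{k'}\le s(ca+\nu+2L)$, which is below the $z_0$ term. So the gradient on the later blocks has norm at most $(K+1)2^{-L}$.

\emph{Block $k$.} Write $y=y_k$, supported on its first $j'=j-(k-1)n$ entries, and let $Z$ now denote the noise on $y$. The matrix $A=\Gamma^T\Gamma$ is tridiagonal with $\|A\|\le1/4$. For $0\le l\le L$, let $\Psi_l$ be the value of $\Psi$ at the noisy point when the noise on the last $2l$ coordinates of $z_k$ is set to zero. Then $\E(\Psi_l-\Psi_{l+1})^2\le2s^2$.

The chi-square densities satisfy $p_f'=(p_{f-2}-p_f)/2$ for $f\ge3$ degrees of freedom. Average over the noise on $z_k$, and regard the result as a function of $q=\|\Gamma(y+sZ)\|^2$. Integration by parts then gives
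\begin{equation*}
\partial_q\E_{z_k}\Psi_l=\E_{z_k}(\Psi_l-\Psi_{l+1})/(2s^2)\qquad(l<L).
\end{equation*}
Suppose that $u_1=0$ and $\ip u{Ay}=0$. Moving $Z$ in the direction $u$ changes only $q$, at the rate $2s^2\ip{Au}Z$. Gaussian integration by parts yields
\begin{equation}
\label{eq:stein}
\E[\ip uZ\Psi_l]=\E[\ip{Au}Z(\Psi_l-\Psi_{l+1})].
\end{equation}
For $i>j'+L$, both conditions hold for $u=e_i,Ae_i,\ldots,A^{L-1}e_i$. Applying~\eqref{eq:stein} $L$ times,
\begin{equation*}
\E[Z_i\Psi_0]=\E\Big[\ip{A^Le_i}Z\sum_{l=0}^L(-1)^l\tbinom Ll\Psi_l\Big].
\end{equation*}
The absolute value of this is at most $4^{-L}\cdot2^{L-1}\sqrt2\,s$. The corresponding partial derivative of $F_s$ equals $\E[Z_i\Psi_0]/(2s)$, so it is at most $2^{-L}$ in absolute value. In total, the norm in question is at most $(K+1+\sqrt n)2^{-L}\le\delta/2$.
\end{proof}

\subsection{Hiding the Coordinates}
The last step is the usual rotation argument~\cite{ny,ws}. Give the users the loss $F(U^T\w)$, where $U$ has $d_1=\dim x$ orthonormal columns. Its smoothing is $F_s(U^T\w)$. Suppose that the PS uses $t_0<nK/L$ rounds. Let $\w_t$ and $s_t$ be its broadcast and noise level in round $t$, and let $\w_{t_0+1}$ be its output. Answer round $t$ with
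\begin{equation}
\label{eq:answer}
U\,\Pi_{tL}\nabla F_{s_t}\big(\Pi_{(t-1)L}U^T\w_t\big).
\end{equation}
This depends only on the first $tL$ columns of $U$.

In part (b), choose $L$ new columns in round $t$, orthogonal to the earlier columns and to $\w_1,\ldots,\w_t$. Choose the remaining columns at the end, orthogonal also to the output. This is possible because $d_1+t_0+1\le d$. Then $U^T\w_t=\Pi_{(t-1)L}U^T\w_t$ for all $t\le t_0+1$. By Lemma~\ref{lem:chain}, the answers satisfy Assumption~\ref{a3}. By Lemma~\ref{lem:gap}, the output has error at least $2\eps$.

In part (a), draw $U$ uniformly at random, and let $\bar R$ be the given norm bound. Under~\eqref{eq:answer}, $\w_t$ depends only on the random seed of the PS and the first $(t-1)L$ columns. Hence
\begin{equation*}
\E\big\|(I-\Pi_{(t-1)L})U^T\w_t\big\|^2\le\bar R^2d_1/(d-d_1).
\end{equation*}
For large $d$, all these norms are at most $\min\{\delta,\eps\}/2$ with probability at least $0.9$. Both $F_1$ and $\nabla F_1$ are $1$-Lipschitz. On this event, the answers therefore satisfy Assumption~\ref{a3}, and the output has error at least $3\eps/2$. If~\eqref{eq:answer} ever fails to be admissible, use exact gradients from that round on. Assumption~\ref{a3} then always holds, and for some fixed $U$ the success probability is at most $0.1$.\hfill$\square$

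\end{document}
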